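# Gradient Norm Growth & the Last Iterate of Non-Euclidean Clipping

Claude

*Autonomous unpublished manuscript*

**Abstract.** Generalized gradient norm clipping chooses its step from the dual norm of the gradient. On smooth convex problems this norm never increases in the Euclidean case. We show that in the sign and spectral geometries it can increase by an arbitrary factor while the objective decreases at every step. Under $(L_0,L_1)$-smoothness, we give an explicit formula for the least number of iterations needed to climb between any two levels, tight up to polylogarithmic factors. As a consequence, the last gradient of sign or spectral descent with stepsize $1/L$ has worst-case norm $\tilde\Theta(\sqrt{L\Delta}\,n^{-1/6})$, where $\Delta$ is the initial suboptimality. The Euclidean rate is $n^{-1/2}$. Clipping restores that rate up to a logarithm in every norm, and linear stepsize decay restores it up to a constant. We also obtain upper and lower bounds for the Wolfe gap of the constrained method.

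## 1 Introduction

Pethick et al. [2025] extended gradient clipping to arbitrary norms. Their method, GGNC, takes a conditional gradient step when the dual gradient norm $G_k=\|\nabla f(x^k)\|_*$ exceeds a threshold $\rho$, and a steepest descent step otherwise. This suggests a run with two phases: clipping is active at first and switches off once the gradient is small.

For Euclidean smooth convex problems the picture is correct, because $G_k$ is nonincreasing. For other norms, the guarantees of Pethick et al. concern only the best iterate or a random one. Moreover, in several of their experiments the quantity being clipped goes up during training. It is tempting to attribute any such increase to noise or nonconvexity, so we remove both and ask:

> *On a convex problem, with exact gradients and a stepsize that guarantees descent, can the dual gradient norm climb? If so, how fast?*

It can, and the fastest possible climb is described by one formula. Let $s(t)=\gamma\min\{\rho,t\}$ be the length of a step taken at gradient norm $t$. Up to polylogarithmic factors, the least number of iterations in which $G_k$ can rise from $a$ to $b$ is

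$$
N(a,b):=\frac{s(b)}{s(a)}\exp\left(\int_a^b\frac{2\,dt}{(L_0+L_1t)\,s(t)}\right).\tag{1}
$$

Our contributions are the following.

1. In every norm, the climb takes at least $N(a,b)/41$ iterations (Theorem 4.1).
2. Clipped Sign can complete it in $N\operatorname{polylog}N$ iterations, in dimension only $O(\log^2N)$ (Theorem 4.2). The example transfers to the spectral norm and to max-norms over layers.
3. We determine the worst-case last-iterate rate of steepest descent, whose exponent depends on the stepsize. Clipping improves this rate polynomially even for $L$-smooth functions (Corollary 4.3). With linear decay, the last gradient is within a constant factor of the smallest one (Theorem 4.4).
4. The Wolfe gap of the short step can also grow polynomially. For the diameter-based short step we prove an $O(n^{-2/3})$ bound on the last gap (Theorem 4.5).

**Table 1.** Special cases of (1), with $h=\gamma(L_0+\rho L_1)\le1$. The last three rows are tight for the sign and spectral norms, up to polylogarithmic factors multiplying $n$.

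| Regime | Largest $G_n$ when $G_1=a$ | Reference |
|---|---|---|
| Euclidean norm, $L_1=0$ | $a$ | classical |
| Unclipped, $L_1=0$ | $a\,n^{h/(2+h)}$ | **This paper** |
| Clipped ($a\ge\rho$), $L_1=0$ | $a+\frac{h\rho}{2}\log n$ | **This paper** |
| Clipped ($a\ge\rho$), $L_1>0$ | $\big(a+\frac{L_0}{L_1}\big)n^{\gamma\rho L_1/2}-\frac{L_0}{L_1}$ | **This paper** |

## 2 Preliminaries

Fix a finite-dimensional normed space with unit ball $\mathcal D$, and let $\operatorname{lmo}(g)\in\arg\min_{x\in\mathcal D}\langle g,x\rangle$. We study the deterministic method

$$
x^{k+1}=x^k+\sigma_k\operatorname{lmo}(\nabla f(x^k)),\qquad \sigma_k=s(G_k)=\gamma\min\{\rho,G_k\}.\tag{GGNC}
$$

For the $\ell_\infty$ norm, $\operatorname{lmo}=-\operatorname{sign}$ and the method is called Clipped Sign. Write $L(t)=L_0+L_1t$.

**Assumption 2.1.** The function $f$ is convex and differentiable, and

$$
\|\nabla f(x)-\nabla f(x')\|_*\le L(\|\nabla f(x)\|_*)\,\|x-x'\|\quad\text{whenever }\|x-x'\|\le1/L_1.
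$$

Throughout we impose the stepsize condition of Pethick et al. [2025, Thm. 4.3],

$$
0<h:=\gamma(L_0+\rho L_1)\le1.
$$

When $L_1=0$ we allow $\rho=\infty$, with $h=\gamma L_0$. This is steepest descent. We write $\Delta=f(x^1)-\inf f$ and $G_{\min}=\min_{k\le n}G_k$.

The integrand in (1) is $1/W(t)$, where $W(t):=\frac12L(t)s(t)$. Considering $t\le\rho$ and $t\ge\rho$ separately shows that

$$
W\text{ is nondecreasing and 1-Lipschitz},\qquad W(t)\le \tfrac{h}{2}t,\qquad W(t)/t^2\text{ is nonincreasing}.\tag{2}
$$

**Observation I.** The current gradient norm controls a weighted average of the future ones. Since $\sigma_j\le1/L_1$, the descent lemma gives

$$
f(x^j)-f(x^{j+1})\ge\sigma_j\big(G_j-W(G_j)\big)\ge\tfrac12\sigma_jG_j.\tag{3}
$$

Summing, and using convexity at $x^k$, we obtain for all $k\le n$

$$
\sum_{j=k}^n\sigma_j\big(G_j-W(G_j)\big)\le f(x^k)-f(x^{n+1})\le G_k\sum_{j=k}^n\sigma_j.\tag{4}
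$$

**Observation II.** In the sign geometry, the loss $W$ in (3) can be incurred at every step. Take two coordinates $x^\pm$ and put $y=(x^++x^-)/2$ and $u=(x^+-x^-)/2$. Let $H_\tau$ be the Huber function, with $H_\tau(0)=0$ and $H_\tau'(u)=\max\{-1,\min\{1,u/\tau\}\}$.

For $|u|>\tau$, the gradient of $w(y+H_\tau(u))$ is $(w,0)$ or $(0,w)$. If a small linear term makes the zero entry negative, sign steps of length $\sigma$ move $u$ back and forth between $\pm\sigma/2$ and leave $y$ fixed. Such a *stalled pair* adds $w$ to the dual norm and nothing to the progress. Its curvature is $w/\tau$, and $\tau$ can be almost $\sigma/2$, so $w$ can be almost $W$.

## 3 Method

We explain informally how the two observations lead to (1). The proofs are in the appendix.

Suppose (4) is always tight, and let $r$ be the length of the remaining path. Then $d(Gr)=(G-W(G))\,dr$, that is, $dG/W(G)=-dr/r$. At the last step $r=s(b)$, so initially $r\approx s(b)\exp\int_a^b dt/W$. Covering this distance in steps of length about $s(a)$ takes $N(a,b)$ iterations.

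To realize this behavior we use a smoothed maximum of convex functions $P_1,\dots,P_K$ with slowly increasing gradient norms. In stage $i$, the function $P_i$ takes over and the $i$th pair of coordinates is stalled. Earlier pairs move down and later pairs move up. When $P_{i+1}$ becomes active, it releases pair $i$ and stalls pair $i+1$. The stages shorten geometrically, just fast enough that no earlier function becomes active again.

### 3.1 Norm choices

It suffices to build the example for the $\ell_\infty$ norm. Suppose a linear map $\Pi$ sends $\mathcal D$ onto $[-1,1]^d$. Then $\|\Pi x\|_\infty\le\|x\|$ and $\|\Pi^\top g\|_*=\|g\|_1$. If $g$ has no zero entry, also $\Pi\operatorname{lmo}(\Pi^\top g)=-\operatorname{sign}(g)$. Thus $f\circ\Pi$ inherits Assumption 2.1, and GGNC on $f\circ\Pi$ projects to Clipped Sign on $f$ with the same gradient norms.

**Spectral.** Let $\Pi$ extract the diagonal of a $d\times d$ matrix.

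**Product norm.** For the maximum of $d$ arbitrary layer norms, let $\Pi$ apply a linear functional of dual norm one to each layer.

In both cases $\Pi$ has an isometric linear right inverse, so distances to the solution set are preserved too.

## 4 Analysis

### 4.1 Unconstrained case

We begin with the limit on how quickly the gradient norm can rise.

**Theorem 4.1.** *Suppose Assumption 2.1 holds in some norm. If the iterates of GGNC satisfy $G_1\le a<b\le G_n$, then $n\ge N(a,b)/41$.*

The bound is nearly attained for every admissible choice of the parameters.

**Theorem 4.2.** *There is an absolute constant $C$ with the following property. Let $0<a<b$, $N=N(a,b)$ and $n\ge CN(1+\log N)^7$. For some $d\le61(1+\log N)^2$, there are a function $f$ on $(\mathbb R^d,\|\cdot\|_\infty)$ satisfying Assumption 2.1 and a point $x^1$ such that Clipped Sign has*

$$
G_1<a\qquad\text{and}\qquad G_n>b.
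$$

*No partial derivative vanishes at $x^1,\dots,x^n$. If $L_0>0$, then $f$ has a minimizer.*

*Remark.* The result does not depend on a convention for $\operatorname{sign}(0)$. The climb is also sustained: up to an arbitrarily small perturbation, $G_1,\dots,G_n$ is nondecreasing in the example. With $a<\rho<b$, the two phases occur in reverse order, and clipping switches on after a long unclipped run.

We next turn to the last iterate. If $f$ has a minimizer, let $R=\max_{k\le n}\operatorname{dist}(x^k,\arg\min f)$. Otherwise let $R=\infty$.

**Corollary 4.3.** *Suppose Assumption 2.1 holds with $L_1=0$. Let $n\ge2$ and $\theta=h/(2+h)$.*

*(i) For every $\rho$, we have $G_n\le(62n)^\theta G_{\min}$.*

*(ii) For $\rho=\infty$,*

$$
G_n=O\left(n^\theta\min\Big\{\sqrt{\tfrac{\Delta}{\gamma n}},\ \tfrac{R}{\gamma n}\Big\}\right).
$$

*Conversely, for each $h$ and all sufficiently large $n$, there is an instance in the $\ell_\infty$ norm with $\Delta>0$ and*

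$$
G_n=\Omega\left(\frac{n^\theta}{(\log n)^{7/3}}\max\Big\{\sqrt{\tfrac{\Delta}{\gamma n}},\ \tfrac{R}{\gamma n}\Big\}\right).
$$

*(iii) For $\rho<\infty$, we have $G_n\le\max\{\rho,\frac{2\Delta}{\gamma\rho n}\}+\frac{h\rho}{2}\log(41n)$.*

*Remark.* At $\gamma=1/L_0$, the rates in (ii) are $\tilde\Theta(\sqrt{L_0\Delta}\,n^{-1/6})$ and $\tilde\Theta(L_0R\,n^{-2/3})$. Their Euclidean counterparts are $n^{-1/2}$ and $n^{-1}$. Keeping the same stepsize and clipping at $\rho=\sqrt{L_0\Delta/(n\log n)}$ gives $G_n=O(\sqrt{L_0\Delta\log n/n})$ by (iii).

Pethick et al. also experiment with linearly decaying stepsizes. Such a schedule limits the climb to a constant factor, whatever the threshold.

**Theorem 4.4.** *Suppose Assumption 2.1 holds, and run GGNC with $\gamma_k=\gamma(n+1-k)/n$ in place of $\gamma$. Then*

$$
G_n\le e^{4h}G_{\min}\le e^{4h}\max\Big\{2\sqrt{\tfrac{\Delta}{\gamma n}},\ \tfrac{4\Delta}{\gamma\rho n}\Big\}.
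$$

On convex problems, the best-iterate rate of Pethick et al. [2025, Thm. 4.3] therefore holds for the last iterate, up to a constant.

### 4.2 Constrained case

On the ball $\beta\mathcal D$, the short step method S³CG with exact gradients sets

$$
v^k=x^k-\beta\operatorname{lmo}(\nabla f(x^k)),\qquad x^{k+1}=x^k-\gamma\eta_kv^k.
$$

Let $\operatorname{gap}_k=\langle\nabla f(x^k),v^k\rangle$ be the Wolfe gap. Variant 1 uses $\eta_k=\min\{\rho,\operatorname{gap}_k/\|v^k\|^2\}$, and Variant 2 uses $\eta_k=\min\{\rho,\operatorname{gap}_k/(4\beta^2)\}$.

**Theorem 4.5.** *Let $L_1=0$, $\gamma\rho\le1$ and $\theta=h/(2+h)$.*

*(i) Under Assumption 2.1, Variant 2 satisfies $\operatorname{gap}_n\le(62n)^\theta\min_{k\le n}\operatorname{gap}_k$. If $\gamma\rho=1$ and $n\ge2$, then $\operatorname{gap}_n=O(\beta^2\gamma^{-1}n^{\theta-1})$. With the schedule of Theorem 4.4, the factor $(62n)^\theta$ improves to $e^{4h}$.*

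*(ii) For every $\beta>0$ and all sufficiently large $n$, there is an instance on the $\ell_\infty$ ball satisfying Assumption 2.1 with*

$$
\operatorname{gap}_n/\operatorname{gap}_1=\Omega\big(n^{\vartheta}(\log n)^{-7/3}\big),
$$

*where $\vartheta=h/(2+h)$ for Variant 1 and $\vartheta=h/(8+h)$ for Variant 2.*

Unlike in the unconstrained case, we do not determine the exact exponent here.

## 5 Related work

**Monotone gradient norms.** For Euclidean gradient steps of size at most $2/L$ on a smooth convex function, monotonicity of the gradient norm follows from cocoercivity. Gorbunov et al. [2024] prove an analog for smoothed clipping under $(L_0,L_1)$-smoothness. Maddison et al. [2021] show that a convex function of the gradient decreases under a dual relative smoothness condition. Diakonikolas and Guzmán [2024] obtain small gradients in general norms with different algorithms, based on regularization.

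**Non-Euclidean descent.** Recent analyses under generalized smoothness include Vaswani et al. [2026] for steepest descent and Vyguzov and Stonyakin [2025] for the short step. Richtárik and Qian [2026] study the failure of a different Euclidean property, monotonicity of the distance to a solution. For the last iterate in a general norm, the bounds we know of pass through function values. They give $O(L_0R/\sqrt n)$ for the gradient and $O(L_0\beta^2/\sqrt n)$ for the Wolfe gap. At $\gamma=1/L_0$ we improve both to order $n^{-2/3}$.

**Last iterates of subgradient methods.** Our upper bounds adapt the suffix averaging argument of Shamir and Zhang [2013] to steps that depend on the quantity being averaged. Harvey et al. [2019] showed that the resulting logarithm is necessary for subgradient methods. Removing it by linear decay is due to Zamani and Glineur [2023] and Defazio et al. [2023].

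The closest polynomial phenomenon is in Zamani and Glineur [2024], who find an $n^{-1/4}$ last-iterate rate for the Polyak stepsize. Indeed, on $\frac12\|Mx-c\|_2^2$ the residual of steepest descent follows a subgradient method for $r\mapsto\|M^\top r\|_*$, with steps proportional to that function's value. This reduction is limited to quadratics, and it does not produce hard instances for a prescribed norm.

**Ingredients of the construction.** The stalled pair is a smooth version of a counterexample to sign descent by Karimireddy et al. [2019]. The smoothed maximum is a variant of the entropy smoothing of Nesterov [2005].

**Growing gradients in training.** Defazio [2025] explains a late increase of gradient norms through the interaction of weight decay, normalization layers and the schedule. Theorem 4.2 uses none of these.

## 6 Conclusion

Convexity and guaranteed descent do not prevent the dual gradient norm from growing. Formula (1) gives its fastest growth: polynomial without clipping, logarithmic with clipping under $L$-smoothness, and polynomial again when $L_1>0$.

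These are worst-case results for exact gradients without momentum, and we do not claim that they explain any particular training run. The effect of momentum and the exact exponents for the Wolfe gap remain open.

## Appendix A: Upper bounds

We may assume $G_n>0$. Then every earlier $G_k$ is positive, since the method stops at a zero gradient.

Allow stepsizes $0<\gamma_k\le\gamma$ and put $W^{(k)}=(\gamma_k/\gamma)W$. Inequalities (3) and (4) hold with $W^{(j)}(G_j)$ in place of $W(G_j)$. Define

$$
r_k=\sum_{j=k}^n\sigma_j,\qquad A_k=\frac1{r_k}\sum_{j=k}^n\sigma_j\big(G_j-W^{(j)}(G_j)\big).
$$

By (4), $0<A_k\le G_k$. Since $W^{(k)}$ is 1-Lipschitz, for $k<n$ we have

$$
A_{k+1}-A_k=\frac{\sigma_k}{r_{k+1}}\big(A_k-G_k+W^{(k)}(G_k)\big)\le\frac{\sigma_k}{r_{k+1}}W^{(k)}(A_k).\tag{5}
$$

**Proof of Theorem 4.1.** Here $\gamma_k=\gamma$. The sequences $\sigma_j$ and $G_j$ are similarly ordered, so Chebyshev's sum inequality and (4) give

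$$
\frac{r_1}{n}\sum_{j=1}^nG_j\le\sum_{j=1}^n\sigma_jG_j\le2G_1r_1.
$$

The mean of the $G_j$ is thus at most $2G_1$. As $s$ is concave and nondecreasing,

$$
r_1\le n\,s(2G_1)\le2n\,s(G_1).\tag{6}
$$

The function $N$ is decreasing in $a$ and increasing in $b$. By truncating the run, we may therefore assume $a=G_1$ and $b=G_n=\max_{k\le n}G_k$. Then $\sigma_k\le r_n=s(b)$ for all $k$.

Since $1/W$ is nonincreasing, (5) implies, for either order of the endpoints,

$$
\int_{A_k}^{A_{k+1}}\frac{dt}{W(t)}\le\frac{A_{k+1}-A_k}{W(A_k)}\le\frac{\sigma_k}{r_{k+1}}\le\log\frac{r_k}{r_{k+1}}+r_n\Big(\frac1{r_{k+1}}-\frac1{r_k}\Big).
$$

The last step uses $\sigma_k/r_k\le\log(r_k/r_{k+1})$. Next, $A_n=b-W(b)\ge b/2$, and $W(t)\ge W(b)t^2/b^2$ for $t\le b$ by (2). Hence $\int_{A_n}^b dt/W\le b/A_n\le2$. Adding these bounds and using $A_1\le a$ gives

$$
\int_a^b\frac{dt}{W(t)}\le3+\log\frac{r_1}{s(b)}.
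$$

Together with (6), this yields $N(a,b)\le2e^3n\le41n$. ∎

**Proof of Theorem 4.4.** Let $\underline A_k=\min_{k\le j\le n}A_j$. This sequence is nondecreasing, with $\underline A_1\le G_{\min}$ and $\underline A_n=A_n$.

Suppose $\underline A_k<\underline A_{k+1}$. Then $\underline A_k=A_k<A_j$ for all $j>k$. The identity in (5) gives $A_k>G_k-W^{(k)}(G_k)\ge G_k/2$, so $G_j\ge A_j>G_k/2$ for all $j>k$. With $m=n+1-k\ge2$, it follows that

$$
\frac{\sigma_k}{r_{k+1}}\le\frac{2\gamma_k}{\sum_{j=k+1}^n\gamma_j}=\frac4{m-1}.
$$

Also $W^{(k)}(A_k)\le\frac{hm}{2n}A_k$. By (5), $\underline A_{k+1}\le(1+4h/n)\underline A_k$. This last inequality is trivial when $\underline A_k=\underline A_{k+1}$, so it holds for all $k<n$. Finally, $G_n\le A_n/(1-\frac h{2n})\le(1+4h/n)A_n$. Multiplying gives $G_n\le e^{4h}G_{\min}$.

Summing (3) and using $\sum_k\gamma_k\ge\gamma n/2$ gives $G_{\min}\min\{\rho,G_{\min}\}\le4\Delta/(\gamma n)$. This proves the second inequality. ∎

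## Appendix B: Proof of Theorem 4.2

### B.1 The function

**Levels.** Put

$$
J=\int_a^b\frac{dt}{W(t)},\qquad E=1+J\le1+\log N,\qquad\delta=\frac1{30E}.
$$

Let $b_1=a$ and $b_{i+1}=b_i+\delta W(b_i)$, and let $K\ge2$ be the first index with $b_K>b$. Write $W_i=W(b_i)$ and $s_i=s(b_i)$. By (2),

$$
W_i\le W_{i+1}\le(1+\delta)W_i,\qquad s_i\le s_{i+1}\le(1+\delta)s_i.\tag{7}
$$

Each interval $[b_i,b_{i+1}]$ contributes at least $\delta/(1+\delta)$ to $\int dt/W$. Hence $(K-2)\delta\le(1+\delta)J$, which gives $K\delta\le E$ and $d:=2K+1\le61E^2$.

Define

$$
w_i=(1-7\delta)W_i,\qquad q_i=b_i-w_i,\qquad m_0=q_1,\qquad m_i=q_{i+1}-q_i\quad(1\le i<K).
$$

By (2) and (7), all the $m_i$ are positive, and

$$
b_{i-1}-q_i=w_i-\delta W_{i-1}\ge(1-8\delta)W_i\qquad(2\le i\le K).\tag{8}
$$

**Pieces.** The coordinates of $x\in\mathbb R^d$ are $x_0$ and the pairs $(x_i^+,x_i^-)$ for $1\le i\le K$. Put $y_0=x_0$, $y_i=(x_i^++x_i^-)/2$ and $u_i=(x_i^+-x_i^-)/2$. With $\tau_i=(\frac12-2\delta)s_i$, let

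$$
P_i(x)=c_i+\sum_{j=0}^{i-1}m_jy_j+w_i\big(y_i+H_{\tau_i}(u_i)\big).
$$

The constants $c_i$ are chosen in B.3. Each $P_i$ is convex. Its gradient has nonnegative entries summing to $b_i$, and is Lipschitz from $\ell_\infty$ to $\ell_1$ with constant

$$
\frac{w_i}{\tau_i}=\frac{1-7\delta}{1-4\delta}L(b_i)\le(1-3\delta)L(b_i).\tag{9}
$$

**Smoothed maximum.** Set

$$
\kappa=e^{-E}/K,\qquad\omega=16E^2s_KW_K/\delta,\qquad\Lambda=\omega\log(1+1/\kappa).
$$

Then $s_KW_K\le\Lambda=O(E^4)\,s_KW_K$. For $z\in\mathbb R^K$, define

$$
\Phi(z)=\max_{p\ge0,\ \sum_ip_i=1}\Big\{\langle p,z\rangle-\omega\sum_i(p_i+\kappa)\log(p_i+\kappa)\Big\}.
$$

This function is convex and nondecreasing in each coordinate. Its gradient is the unique maximizer $p(z)$. The optimality conditions give

$$
p_i(z)+\kappa=\max\{\kappa,\ e^{(z_i-t(z))/\omega}\},
$$

where $t(z)$ is determined by $\sum_ip_i=1$. We use three consequences.

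- **(a)** Each $\log(p_i+\kappa)$ is $(2/\omega)$-Lipschitz for $\|\cdot\|_\infty$. Indeed, $t$ is monotone and $t(z+c\mathbf1)=t(z)+c$, so $t$ is 1-Lipschitz.
- **(b)** If $z_j\le z_i-\Lambda$ for some $i$, then $p_j=0$. This follows from $e^{(z_i-t)/\omega}\le1+\kappa$.
- **(c)** If $p$ is supported in $\{i-1,i\}$, then $p_i=\pi(z_i-z_{i-1})$. Here $\pi:\mathbb R\to[0,1]$ solves the maximization restricted to that edge of the simplex. It is nondecreasing, and positive exactly on $(-\Lambda,\infty)$.

Let $F=\Phi(P_1,\dots,P_K)$, and write $p_i(x)$ for the corresponding weights. Then $F$ is convex and continuously differentiable, with

$$
\nabla F=\sum_ip_i\nabla P_i,\qquad\|\nabla F\|_1=\sum_ip_ib_i\in[a,b_K].
$$

### B.2 Smoothness

Put $\lambda(x)=L(\|\nabla F(x)\|_1)=\sum_ip_i(x)L(b_i)$. We claim that, for any constants $c_i$,

$$
\|\nabla F(x)-\nabla F(x')\|_1\le(1-2\delta)\lambda(x)\|x-x'\|_\infty\quad\text{if }\|x-x'\|_\infty\le1/L_1.\tag{10}
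$$

Replacing every $P_i$ by $Q_i=P_i-m_0x_0$ does not change the weights. We have

$$
B_i:=\|\nabla Q_i\|_1=b_i-a+w_1\le2EW_i\le Es_KL(b_i).
$$

Also $L(b_K)/L(b_1)\le W_K/W_1\le e^E$, so $\kappa\sum_iL(b_i)\le L(b_1)\le\lambda$.

Traverse the segment from $x$ to $x'$ at unit $\ell_\infty$ speed. By (a), almost everywhere,

$$
\sum_i|\dot p_i|B_i\le\frac{4EW_K}{\omega}\,Es_K\sum_i(p_i+\kappa)L(b_i)\le\frac\delta2\lambda.
$$

Since $\sum_i\dot p_i=0$, we get $|\dot\lambda|=L_1|\sum_i\dot p_iB_i|\le\frac\delta2L_1\lambda$. By Grönwall's inequality, $\lambda\le2\lambda(x)$ on the segment. Integrating gives

$$
\sum_i|p_i(x)-p_i(x')|B_i\le\delta\lambda(x)\|x-x'\|_\infty.
$$

Now write

$$
\nabla F(x)-\nabla F(x')=\sum_ip_i(x)\big(\nabla P_i(x)-\nabla P_i(x')\big)+\sum_i\big(p_i(x)-p_i(x')\big)\nabla Q_i(x').
$$

Bounding the first sum by (9) and the second by the preceding estimate proves (10).

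### B.3 A reference trajectory

**Stage lengths.** Let $n_K=\lceil6K\Lambda/(\delta s_KW_K)\rceil=O(E^7)$. With $\Gamma_i=\sum_{l>i}n_ls_l$, define backwards

$$
n_i=\left\lceil\frac{\delta\,\Gamma_i}{(1-9\delta)s_i}\right\rceil\qquad(i=K-1,\dots,1).
$$

For these $i$,

$$
(1+\delta)\Gamma_i\le\Gamma_{i-1}\le\Big(1+\frac\delta{1-9\delta}\Big)\Gamma_i+s_K.\tag{11}
$$

Since $K\delta/(1-9\delta)\le J+2$ and $s_K\le2s(b)$,

$$
\sum_in_i\le\frac{\Gamma_0}{s_1}\le e^{J+2}(n_K+K)\frac{s_K}{s_1}=O(E^7N).
$$

For a large enough absolute constant $C$, we can therefore increase $n_1$ so that $n=1+\sum_in_i$.

Let $k_i=1+\sum_{l<i}n_l$. Stage $i$ consists of the points $x^k$ with $k_i\le k<k_{i+1}$ and the steps leaving them. We also assign $x^n$ to stage $K$.

**Steps.** Start with all $y_j=0$ and $u_j=s_j/2$, and take $c_1=0$. In stage 1 put $g_k=b_1$. In stage $i\ge2$ put

$$
g_k=b_{i-1}+(b_i-b_{i-1})\,\pi\big(P_i(x^k)-P_{i-1}(x^k)\big).
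$$

Set $\sigma_k=s(g_k)$, which lies in $[(1-\delta)s_i,s_i]$, and $x^{k+1}=x^k-\sigma_k\zeta^k$. The sign vector $\zeta^k$ is

- $+1$ on $x_0$ and on the pairs $j<i$,
- $\operatorname{sign}(u_i^k)\,(1,-1)$ on pair $i$,
- $-1$ on the pairs $j>i$.

Thus $y_j$ decreases by $\sigma_k$ for $j<i$, is fixed for $j=i$, and increases by $\sigma_k$ for $j>i$. Among the $u_j$, only $u_i$ changes. The increments of the pieces are

$$
P_j(x^{k+1})-P_j(x^k)=\begin{cases}-\sigma_kb_j,&j<i,\\ -\sigma_kq_i+w_i\big(H_{\tau_i}(u_i^{k+1})-H_{\tau_i}(u_i^k)\big),&j=i,\\ \sigma_k(b_j-q_i-q_{i+1}),&j>i.\end{cases}\tag{12}
$$

**The pair stays stalled.** Put $\xi_k=|u_i^k|-s_i/2$. We show by induction that $\sigma_k$ is nondecreasing during stage $i$, and that

$$
|\xi_k|\le\delta s_i\qquad(k_i\le k\le k_{i+1}).\tag{13}
$$

Initially $\xi_{k_i}=0$. If both claims hold up to $k$, then $\sigma_k>|u_i^k|$, and so

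$$
\xi_{k+1}=-\xi_k-(s_i-\sigma_k).
$$

Up to sign, $\xi_{k+1}$ is therefore an alternating sum of a nonincreasing sequence in $[0,\delta s_i]$. This proves (13) at $k+1$.

In particular $|u_i|>\tau_i$ at both ends of the step, and the Huber increment in (12) equals $\xi_{k+1}-\xi_k$. For $i\ge2$, (8) shows that $P_i-P_{i-1}$ increases by at least

$$
\big((1-\delta)(1-8\delta)-2\delta\big)s_iW_i>0.
$$

Hence $g_k$ and $\sigma_k$ are nondecreasing within the stage. In stage 1 they are constant. This completes the induction.

**Choice of the constants.** For $i<K$, each step of stage $i$ increases $P_{i+1}-P_i$ by at least $\sigma_kw_{i+1}-2\delta s_iw_i>0$. The trajectory up to $x^{k_{i+1}}$ depends only on $c_1,\dots,c_i$. We can thus choose $c_{i+1}$ so that

$$
(P_{i+1}-P_i)(x^{k_{i+1}-1})<-\Lambda<(P_{i+1}-P_i)(x^{k_{i+1}}).\tag{14}
$$

This defines the constants and the trajectory recursively.

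### B.4 Only the intended pieces are active

Let $x^k$ belong to stage $i$.

**Later pieces.** For $j<K$, the difference $P_{j+1}-P_j$ increases in stage $j$, as just shown, and in all earlier stages, by (12). By (14), it is below $-\Lambda$ at all points of these stages. Hence

$$
P_j(x^k)<P_i(x^k)-\Lambda\qquad(j>i).\tag{15}
$$

**Earlier pieces.** Let $T_l\in[(1-\delta)n_ls_l,\ n_ls_l]$ be the total length of the steps of stage $l$. The choice of $n_l$ gives

$$
(1-8\delta)T_l\ge\delta\Gamma_l\qquad(2\le l<K).
$$

By (7) and (11), $\Gamma_lW_l\ge\Gamma_{K-1}W_{K-1}\ge\frac12n_Ks_KW_K$ for these $l$. With (8), we obtain

$$
T_l(b_{l-1}-q_l)\ge\tfrac\delta2n_Ks_KW_K\ge3K\Lambda.\tag{16}
$$

For $l=K$, (16) follows directly from (8) and $T_K\ge(1-\delta)n_Ks_K$.

Put $S_j=\sum_{l>j}T_l(b_j-q_l)$. For $2\le j<K$,

$$
S_{j-1}-S_j=T_j(b_{j-1}-q_j)-\delta W_{j-1}\sum_{l>j}T_l\ge W_j\big((1-8\delta)T_j-\delta\Gamma_j\big)\ge0.
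$$

Therefore $S_j\ge S_{K-1}\ge3K\Lambda$ for all $1\le j<K$.

Now fix $j<i$ such that all steps of stage $j+1$ have been taken on reaching $x^k$. Let $T_l'$ be the length covered in stage $l$ up to $x^k$, and put

$$
\Sigma=\sum_{l=j+1}^iT_l'(b_j-q_l).
$$

As a function of the distance travelled, $\Sigma$ is concave, because its slopes $b_j-q_l$ decrease in $l$. It is at least $3K\Lambda$ at the end of stage $j+1$, by (16). It equals $S_j\ge3K\Lambda$ at the end of stage $K$. Hence $\Sigma\ge3K\Lambda$ at $x^k$.

By (14), $P_l-P_{l-1}>-\Lambda$ at the start of stage $l$. By (12) and (13), the change in $P_l-P_j$ during that stage, up to $x^k$, is at least $T_l'(b_j-q_l)-\delta s_lW_l$. Telescoping over $l=j+1,\dots,i$ gives

$$
P_i(x^k)-P_j(x^k)\ge\Sigma-2K\Lambda\ge\Lambda.\tag{17}
$$

This applies to every $j\le i-2$. At $k=n$ it also applies to $j=K-1$.

**The gradient.** By (b), (15) and (17), the weights at $x^k$ are supported in $\{i-1,i\}$, or in $\{1\}$ when $i=1$. For $i\ge2$ we have $P_i-P_{i-1}>-\Lambda$ throughout stage $i$, so (c) gives $p_i>0$. Consequently,

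$$
\|\nabla F(x^k)\|_1=g_k,\qquad g_1=a,\qquad g_n=b_K>b.
$$

The entries of $\nabla F(x^k)$ are positive where $\zeta^k=+1$ and zero where $\zeta^k=-1$. Since (15) and $|u_i^k|>\tau_i$ are strict, the zero entries remain zero in a neighborhood of $x^k$.

### B.5 Removing ties and adding a minimizer

For small $\varepsilon>0$, let

$$
F_\varepsilon(x)=F(x)-\varepsilon\Big(2Kx_0+\sum_i(x_i^++x_i^-)\Big).
$$

If $4K\varepsilon\le\delta a$, then everywhere $(1-\delta)\|\nabla F\|_1\le\|\nabla F_\varepsilon\|_1\le2b$. By (10), $F_\varepsilon$ satisfies Assumption 2.1 with an additional factor $1-\delta$ on the right-hand side.

Run Clipped Sign on $F_\varepsilon$ from $x^1$. By induction on $k\le n$, its $k$th iterate tends to the reference point $x^k$ as $\varepsilon\to0$. Indeed, near $x^k$ the positive gradient entries stay positive and the zero entries become $-\varepsilon$. The sign vector is therefore exactly $\zeta^k$, and the step length tends to $\sigma_k$.

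For sufficiently small $\varepsilon$, no partial derivative vanishes along this run, $G_1=a-2\varepsilon$, and $G_n>b$. From now on $x^k$ denotes these actual iterates. If $L_0=0$, take $f=F_\varepsilon$.

If $L_0>0$, put $D=4b^2/(\delta L_0)$ and $f=\chi\circ F_\varepsilon$. Here $\chi'$ equals $1$ above $F_\varepsilon(x^n)$, equals $0$ below $F_\varepsilon(x^n)-D$, and is affine in between. Then $f$ is convex. By (3), its first $n$ iterates and gradients are those of $F_\varepsilon$. For $\|x-x'\|_\infty\le1/L_1$,

$$
\|\nabla f(x)-\nabla f(x')\|_1\le\Big((1-\delta)L(\|\nabla f(x)\|_1)+\frac{4b^2}{D}\Big)\|x-x'\|_\infty,
$$

so Assumption 2.1 holds. Finally, $\langle\nabla F_\varepsilon,\mathbf1\rangle\ge a/2$ everywhere. Hence

$$
x^n-\frac{2D}{a}\mathbf1\in\arg\min f,\qquad f(x^n)-\min f\le D.\tag{18}
$$

This completes the proof. ∎

## Appendix C: Consequences

**Proof of Corollary 4.3.**

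(i) The derivative of $\log N(a,b)$ with respect to $\log b$ equals $1+2/h=1/\theta$ for $b<\rho$, and $2b/(h\rho)$ for $b>\rho$. It is below $1/\theta$ only when $\rho<b<\rho(1+h/2)$, and then by at most $1$. Thus $N(a,b)\ge\frac23(b/a)^{1/\theta}$. Apply Theorem 4.1 starting from an iterate with gradient norm $G_{\min}$.

(ii) Summing (3) gives $G_{\min}\le\sqrt{2\Delta/(\gamma n)}$. If $R<\infty$, put $e_k=f(x^k)-\min f\le RG_k$. Then $e_{k+1}\le e_k-\gamma e_k^2/(2R^2)$, so $e_{j+1}\le2R^2/(\gamma j)$. Take $j=\lfloor n/2\rfloor$ and sum (3) over $j<k\le n$ to get $G_{\min}=O(R/(\gamma n))$. The upper bound now follows from (i).

For the lower bound, let $N=n/(C(1+\log n)^7)$, which exceeds $1$ for large $n$. Apply Theorem 4.2 with $b=aN^\theta$. By (6), the path has length at most $2\gamma na$. By convexity, $f(x^1)-f(x^n)\le2\gamma na^2$. Since $2\theta\le2/3$,

$$
D=120E\gamma a^2N^{2\theta}/h\le\gamma na^2
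$$

for large $n$. By (18), $\Delta\le3\gamma na^2$ and $R\le4\gamma na$. Therefore

$$
G_n>N^\theta a\ge N^\theta\max\Big\{\sqrt{\tfrac{\Delta}{3\gamma n}},\ \tfrac{R}{4\gamma n}\Big\},
$$

and $N^\theta=\Omega(n^\theta(\log n)^{-7/3})$.

(iii) Summing (3) gives $G_{\min}\le a:=\max\{\rho,2\Delta/(\gamma\rho n)\}$. For $b>a$ we have $N(a,b)=\exp(2(b-a)/(h\rho))$. Apply Theorem 4.1 as in (i). ∎

**Proof of Theorem 4.5.**

(i) Put $t_k=\gamma_k\eta_k\le1$, where $\gamma_k$ is the constant or decaying stepsize. Redefine

$$
G_k=\frac{\operatorname{gap}_k}{2\beta},\qquad\sigma_k=2\beta t_k=\gamma_k\min\{2\beta\rho,G_k\}.
$$

Since $\|v^k\|\le2\beta$, smoothness gives $f(x^k)-f(x^{k+1})\ge\sigma_k(G_k-L_0\sigma_k/2)$. Moreover, $x^{n+1}=(1-T)x^k+Tu$ for some $u\in\beta\mathcal D$, where

$$
T=1-\prod_{j=k}^n(1-t_j)\le\sum_{j=k}^nt_j.
$$

By convexity, $f(x^k)-f(x^{n+1})\le T\operatorname{gap}_k\le G_k\sum_{j=k}^n\sigma_j$. Thus (4) holds with threshold $2\beta\rho$, and the method stops if $G_k=0$. The proofs of Theorem 4.1, Corollary 4.3(i) and the first inequality of Theorem 4.4 use nothing else about the iterates. This proves both comparisons with the smallest gap.

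For constant stepsize with $\gamma\rho=1$, we bound the smallest gap by the standard argument [Jaggi, 2013]. Let $M=4\beta^2/\gamma$ and $e_k=f(x^k)-\min_{\beta\mathcal D}f\le\operatorname{gap}_k$. The step $t_k$ minimizes $-t\operatorname{gap}_k+Mt^2/2$ over $[0,1]$. Hence

$$
e_{k+1}\le(1-t)e_k+Mt^2/2\qquad(0\le t\le1).
$$

Taking $t=2/(k+1)$ gives $e_k\le2M/(k+1)$ for $k\ge2$, by induction. Also $e_k-e_{k+1}\ge\frac12\min\{\operatorname{gap}_k,\operatorname{gap}_k^2/M\}$. Summing over $n/2<k\le n$ gives $\min_{k\le n}\operatorname{gap}_k\le8M/n$.

(ii) Take the instance $(f,x^1)$ from the proof of Corollary 4.3(ii), built for stepsize $\gamma$ in Variant 1 and for stepsize $\gamma/4$ in Variant 2. Run S³CG from $x^1$ on the ball of radius $B$, and let $B\to\infty$.

Near a point whose gradient $g$ has no zero entry, we have locally uniformly

$$
v/B\to\operatorname{sign}(g),\qquad\operatorname{gap}/B\to\|g\|_1.
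$$

So $B\eta$ tends to $\|g\|_1$ in Variant 1 and to $\|g\|_1/4$ in Variant 2. By induction, the first $n$ iterates converge to those of steepest descent with the corresponding stepsize. Hence $\operatorname{gap}_n/\operatorname{gap}_1$ tends to the ratio $G_n/G_1$ of that run, which is $\Omega(n^\vartheta(\log n)^{-7/3})$.

Fix a sufficiently large $B$. The function $x\mapsto(\beta/B)^2f(Bx/\beta)$ is convex and $L_0$-smooth. On the ball of radius $\beta$, started at $\beta x^1/B$, it produces the same $\eta_k$ and the same ratios of gaps. ∎
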